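# A Simple Proof of the Hardness of Minimizing DNF Expressions

Claude

*Autonomous unpublished manuscript*

**Abstract**

We consider the task of finding a smallest DNF formula for a function $f:\{0,1\}^d\to\{0,1\}$ presented by its truth table. Khot and Saket proved that, for every constant $\varepsilon>0$, no polynomial time algorithm achieves approximation factor $d^{1-\varepsilon}$ unless NP $\subseteq$ DTIME$(n^{\mathrm{poly}(\log n)})$. Their proof builds a query efficient PCP over a large field. We give a short combinatorial proof directly from ordinary label cover, in which a greedily chosen family of small sets takes the place of that PCP.

The proof also yields a larger hardness factor, $\Omega(d/\log d)$, under the weaker assumption NP $\not\subseteq$ DTIME$(n^{O(\log\log n)})$. Applied to other known label cover instances, the same reduction shows that factor $d^{1-\varepsilon}$ is NP-hard.

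## 1 Introduction

A DNF formula is an OR of *terms*, each an AND of literals, and its *size* is its number of terms. In the problem TT-MINDNF we receive all $2^d$ values of a boolean function and must find a smallest DNF formula computing it. The problem goes back to Quine [Qui52] and McCluskey [McC56]. It asks for a cover of $f^{-1}(1)$ by subcubes contained in $f^{-1}(1)$, so the greedy algorithm for SET-COVER approximates it within $O(d)$.

Masek [Mas79] proved that the exact problem is NP-hard. Feldman [Fel09] and, independently, Allender, Hellerstein, McCabe, Pitassi and Saks [AHM$^+$08] ruled out factor $d^\gamma$ for some constant $\gamma>0$. The first of these results assumes P $\ne$ NP, and the second assumes NP $\not\subseteq$ DTIME$(n^{\mathrm{poly}(\log n)})$. Under the latter assumption, Khot and Saket [KS08] raised the factor to $d^{1-\varepsilon}$ for every constant $\varepsilon>0$. This is the main theorem of their paper, and theirs is the only earlier proof of it that we know. Their paper also contains two separate results on learning, which we do not treat.

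Most of the work in their proof goes into a constraint system with a nearly optimal tradeoff between arity, alphabet size and soundness. The construction begins with the MAX-3LIN instances of Khot and Ponnuswami [KP06] and applies parallel repetition. It then encodes the answers by folded Hadamard codes over a large field and runs a Samorodnitsky–Trevisan test [ST00], whose soundness rests on Fourier analysis by Engebretsen [Eng00]. Finally it converts the PCP to a regular multi-prover system, tracking an extendability property that compensates for imperfect completeness.

In this paper we show that this constraint system is not needed. Our proof of their theorem uses one outside result, the standard hardness of label cover given by the PCP theorem and parallel repetition. Everything else, including the passage to a full truth table, is proved here.

## 2 Overview of the Reduction

We prove the following theorem. Throughout, an approximation guarantee is required to hold only for sufficiently large $d$.

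**Theorem 1** *There is a constant $c>0$ such that TT-MINDNF has no polynomial time approximation algorithm with factor $c\,d/\log d$, unless NP $\subseteq$ DTIME$(n^{O(\log\log n)})$. In particular, for every $\varepsilon>0$ it has none with factor $d^{1-\varepsilon}$, unless NP $\subseteq$ DTIME$(n^{\mathrm{poly}(\log n)})$.*

The second sentence is the theorem of [KS08]. Starting instead from the deeper label cover results of [MR10, DS14] gives the next statement, on which Theorem 1 does not depend.

**Theorem 2** *For every $\varepsilon>0$, TT-MINDNF has no polynomial time approximation algorithm with factor $d^{1-\varepsilon}$, unless P $=$ NP.*

**Overview of Reduction:** Khot and Saket observed that label cover can be written as a covering problem on the hypercube. A few variables name a vertex, there is one more variable for each label, and choosing a term means giving a label to a vertex. However, a gap of $g$ requires $g^{C}$ labels, where $C$ is a large constant coming from parallel repetition. The resulting hardness is therefore only $d^{1/C}$.

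We use only $k$ label variables, however large the label set $[R]$ is. A label $a$ is represented by a set $C_a\subseteq[k]$ of size at most $t=\lceil\log R\rceil$, and giving this label to a vertex costs one term per element of $C_a$. We choose the sets so that any half of $[k]$ contains at most $k+1$ of them.

An honest solution then spends at most $t$ terms on a vertex. A solution that spends as many as $k/2$ still gives the vertex at most $k+1$ labels, and lists of this length are useless when the soundness is well below $1/k^2$. Such soundness needs only $R=\mathrm{poly}(k)$. Hence the gap is $\Omega(k/\log k)$ on $O(k)$ variables. The constant from parallel repetition now affects the leading constant of the gap instead of its exponent.

**Earlier ideas that we use.** The vertex variables, the label variables, and the use of one point for each unsatisfying pair of lists come from [KS08]. Lemma 6 below adapts their Lemma 9. Lemma 7 is a variant of the parity constructions of [Fel09, AHM$^+$08], in a line of work begun by Gimpel [Gim65]. Decoding by a random choice from short lists is standard [LY94].

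The family $\{C_a\}$ is a *disperser*, and its existence is well known [Sip88, RT00]. Umans [Uma99] used dispersers in a similar way to obtain gaps for $\Sigma_2^p$ minimization problems, including DNF minimization with a formula as input. For parameterized SET-COVER on general set systems, related reductions use error correcting codes [KN21], hashing of labels [GR26, LZ26] and list recoverable codes [LZ26]. Our contribution is the observation that a single disperser, placed inside the reduction of [KS08], replaces their entire PCP construction.

**Organization of the paper.** Section 3 defines the problems, states the properties of the reduction and deduces Theorem 1. Section 4 constructs and analyzes the covering instance, and Section 5 turns it into a truth table. Appendix A sets the parameters for Theorem 2.

## 3 Preliminaries

Logarithms are to base 2, and $\mathrm{dnf}(f)$ denotes the least size of a DNF formula for $f$. We identify a point of $\{0,1\}^m$ with the set of variables that it sets to 1. A *monotone* term, that is, one without negations, is identified with its set of variables. Thus a monotone term $T$ accepts, or *covers*, a point $p$ exactly when $T\subseteq p$. We need only the monotone case of Feldman's partial hypercube cover problem.

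**Definition 1** *An instance of* PHC-COVER *is a set of points $\mathcal S\subseteq\{0,1\}^m$ together with a family $\mathcal T$ of monotone terms, such that each point of $\mathcal S$ is covered by some term of $\mathcal T$. We write $\mathrm{cov}(\mathcal S,\mathcal T)$ for the least size of a subfamily of $\mathcal T$ that covers $\mathcal S$.*

**Definition 2** *An instance $\mathcal L$ of* LABELCOVER *has a bipartite multigraph $(U,V,E)$ without isolated vertices, a label set $[R]$ with $R\ge2$, and a nonempty constraint $\Pi_e\subseteq[R]\times[R]$ for each edge $e$. A labeling $\sigma:U\cup V\to[R]$ satisfies $e=(u,v)$ if $(\sigma(u),\sigma(v))\in\Pi_e$. The value $\mathrm{val}(\mathcal L)$ is the largest fraction of edges satisfied by one labeling.*

Our reduction needs neither regularity nor projection constraints. The next statement is the usual combination of the PCP theorem [AS98, ALM$^+$98] with parallel repetition [Raz98]; see, for example, [Fei98].

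**Theorem 3** *Given a* 3SAT *formula of size $N$ and an integer $r\ge1$, one can compute in deterministic time $N^{O(r)}$ a* LABELCOVER *instance $\mathcal L$ with $R=2^{O(r)}$ such that:*

*YES Case. If the formula is satisfiable, then $\mathrm{val}(\mathcal L)=1$.*

*NO Case. Otherwise, $\mathrm{val}(\mathcal L)\le2^{-r}$.*

Sections 4 and 5 prove the following theorem.

**Theorem 4** *Let $\mathcal L$ be a* LABELCOVER *instance with $n$ edges and label set $[R]$, and let $k\ge\log n$ be a positive integer. Put $t=\lceil\log R\rceil$ and $h=2^{6k}n$. In deterministic time $\mathrm{poly}(2^k,R)$ one can compute the truth table of a function $f$ on $d=12k+1$ variables such that:*

*YES Case. If $\mathrm{val}(\mathcal L)=1$, then $\mathrm{dnf}(f)\le3th$.*

*NO Case. If $\mathrm{val}(\mathcal L)<\frac1{2(k+1)^2}$, then $\mathrm{dnf}(f)>kh/4$.*

**Proof of Theorem 1:** Given a formula of sufficiently large size $N$, apply Theorem 3 with $r=\lceil3\log\log N\rceil$. The resulting instance has $n\le N^{O(\log\log N)}$ edges. Apply Theorem 4 with $k=\lceil\log(nN)\rceil$. Then
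$$\log N\le k=O(\log N\log\log N),\qquad t=O(\log\log N)=O(\log k).$$
If the formula is unsatisfiable, then $\mathrm{val}(\mathcal L)\le(\log N)^{-3}<\frac1{2(k+1)^2}$. So an approximation within factor $k/(12t)$ decides satisfiability: its output has at most $kh/4$ terms exactly when the formula is satisfiable. Since $d=12k+1$, we have $k/(12t)\ge c\,d/\log d$ for an absolute constant $c>0$. The reduction and the approximation algorithm together take time $N^{O(\log\log N)}$. ∎

## 4 Reduction from LABELCOVER to PHC-COVER

Fix $\mathcal L,n,R,k,t$ as in Theorem 4. We first choose the sets that represent the labels.

**Lemma 5** *In deterministic time $\mathrm{poly}(2^k,R)$ one can find sets $C_1,\dots,C_R\subseteq[k]$, each of size at most $t$, such that every $X\subseteq[k]$ with $|X|\le k/2$ contains $C_a$ for at most $k+1$ labels $a$.*

**Proof:** We choose the sets one after another. Let $\nu(X)$ count the labels $a$ treated so far that have $C_a\subseteq X$, and put
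$$\Phi=\sum_{X\subseteq[k],\ |X|\le k/2}2^{\nu(X)}.$$
Initially $\Phi\le2^k$. At each step, try all subsets of $[k]$ of size at most $t$, and take one that makes the new value of $\Phi$ smallest.

Suppose the next set were formed from $t$ independent uniform elements of $[k]$. It would lie inside a given $X$ of size at most $k/2$ with probability at most $2^{-t}\le1/R$. In that event the summand for $X$ doubles, and otherwise it is unchanged. So the best choice multiplies $\Phi$ by at most $1+1/R$. At the end $\Phi\le2^k(1+1/R)^R<2^{k+2}$, and therefore $\nu(X)\le k+1$ for every $X$ in the sum. ∎

The PHC-COVER instance has $m=6k$ variables, $3k$ for each side of the graph.

**Vertex Variables:** Each of the sides $U$ and $V$ has its own $2k$ vertex variables. Give each vertex $w$ exactly $\deg(w)$ *addresses*. An address is a $k$-element subset of the vertex variables of that side, and no address is used twice. This is possible because each side needs $n\le2^k\le\binom{2k}{k}$ addresses.

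**Label Variables:** The side $U$ has label variables $x_1,\dots,x_k$, and the side $V$ has label variables $y_1,\dots,y_k$.

**Terms:** For every address $A$ and every $j\in[k]$, the family $\mathcal T$ contains the monotone term
$$T(A,j)=\begin{cases}A\cup\{x_j\}&\text{if $A$ is an address of a vertex in }U,\\ A\cup\{y_j\}&\text{if $A$ is an address of a vertex in }V.\end{cases}$$

**Points:** Call a pair $(X,Y)$ of subsets of $[k]$ *good* for an edge $e$ if $C_a\subseteq X$ and $C_b\subseteq Y$ for some $(a,b)\in\Pi_e$. Otherwise call it *bad* for $e$. For every edge $e=(u,v)$, every address $A$ of $u$, every address $B$ of $v$, and every pair $(X,Y)$ that is bad for $e$, the set $\mathcal S$ contains the point
$$p(A,B,X,Y)=A\cup B\cup\{x_j:j\notin X\}\cup\{y_j:j\notin Y\}.$$

A subfamily $\mathcal T^*\subseteq\mathcal T$ is described by its *lists* $L(A)=\{j:T(A,j)\in\mathcal T^*\}$, one for each address. We have $|\mathcal T^*|=\sum_A|L(A)|$.

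**Lemma 6** *The subfamily $\mathcal T^*$ covers $\mathcal S$ if and only if, for every edge $e=(u,v)$ and all addresses $A$ of $u$ and $B$ of $v$, the pair $(L(A),L(B))$ is good for $e$.*

**Proof:** Fix $e$, $A$ and $B$. All addresses have size $k$, so the only addresses contained in $p(A,B,X,Y)$ are $A$ and $B$. Hence $\mathcal T^*$ fails to cover this point exactly when $L(A)\subseteq X$ and $L(B)\subseteq Y$. Enlarging the sets of a good pair keeps it good. So some bad pair $(X,Y)$ satisfies these two inclusions exactly when $(L(A),L(B))$ is itself bad. ∎

The pair $([k],[k])$ is good for every edge, so $\mathcal T$ covers $\mathcal S$, as Definition 1 requires.

### 4.1 Analysis

**4.1.1 YES Case.** Let $\sigma$ satisfy all edges. For each vertex $w$, give every address of $w$ the list $C_{\sigma(w)}$. By Lemma 6 this is a cover. There are $2n$ addresses, so
$$\mathrm{cov}(\mathcal S,\mathcal T)\le2nt.\tag{1}$$

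**4.1.2 NO Case.** Assume $\mathrm{val}(\mathcal L)<\frac1{2(k+1)^2}$. We claim that
$$\mathrm{cov}(\mathcal S,\mathcal T)>nk/4.\tag{2}$$
Suppose instead that $\mathcal T^*$ is a cover with at most $nk/4$ terms. For each vertex $w$, let $L_w$ be a shortest list among those of its $\deg(w)$ addresses. Then
$$\sum_{e=(u,v)\in E}\bigl(|L_u|+|L_v|\bigr)=\sum_w\deg(w)\,|L_w|\le|\mathcal T^*|\le nk/4.$$
So at least half of the edges have $|L_u|+|L_v|\le k/2$. Call these edges *light*.

Put $D_w=\{a\in[R]:C_a\subseteq L_w\}$. By Lemma 6, the set $D_u\times D_v$ meets $\Pi_e$ for every edge $e=(u,v)$. In particular, every $D_w$ is nonempty. If $e$ is light, then $|D_u|,|D_v|\le k+1$ by Lemma 5.

Now label each vertex $w$ independently with a uniform element of $D_w$. Every light edge is satisfied with probability at least $(k+1)^{-2}$. The expected fraction of satisfied edges is therefore at least $\frac1{2(k+1)^2}$. This contradicts our assumption and proves (2).

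## 5 Reduction from PHC-COVER to TT-MINDNF

**Lemma 7** *Given a* PHC-COVER *instance $(\mathcal S,\mathcal T)$ on $m$ variables, one can compute in time $2^{O(m)}$ the truth table of a function $f$ on $2m+1$ variables such that*
$$2^m\,\mathrm{cov}(\mathcal S,\mathcal T)\le\mathrm{dnf}(f)\le2^m\bigl(\mathrm{cov}(\mathcal S,\mathcal T)+1\bigr).$$

**Proof:** For $p\in\{0,1\}^m$ and $z\in\{0,1\}^{m+1}$, define
$$f(p,z)=\begin{cases}z_1\oplus\dots\oplus z_{m+1}&\text{if }p\in\mathcal S,\\ 1&\text{if $p\notin\mathcal S$ and some term of $\mathcal T$ covers }p,\\ 0&\text{if no term of $\mathcal T$ covers }p.\end{cases}$$
Let $Z$ be the set of the $2^m$ strings of odd parity in $\{0,1\}^{m+1}$.

For the upper bound, take the term $T\wedge(z=\zeta)$ for each $T$ in a minimum cover and each $\zeta\in Z$. For each of the at most $2^m$ points $p$ in the second case, add the term that fixes the first $m$ variables to $p$ and leaves $z$ free. Each of these terms implies $f$, and together they accept all of $f^{-1}(1)$.

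For the lower bound, take any DNF formula for $f$. For $\zeta\in Z$, let $F_\zeta$ be the set of its terms that accept $(p,\zeta)$ for some $p\in\mathcal S$. Such a term must mention every $z_i$, because flipping $z_i$ at $(p,\zeta)$ changes $f$ to 0. The sets $F_\zeta$ are therefore disjoint, and it suffices to show that $|F_\zeta|\ge\mathrm{cov}(\mathcal S,\mathcal T)$ for each $\zeta$.

Given $g\in F_\zeta$, let $P$ consist of those of the first $m$ variables that occur unnegated in $g$. Then $g$ accepts $(P,\zeta)$. So $f(P,\zeta)=1$, and $P$ contains some term $T_g\in\mathcal T$. Whenever $g$ accepts $(p,\zeta)$, we have $p\supseteq P\supseteq T_g$. For every $p\in\mathcal S$, some $g\in F_\zeta$ accepts $(p,\zeta)$. Hence $\{T_g:g\in F_\zeta\}$ covers $\mathcal S$. ∎

**Proof of Theorem 4:** Apply Lemma 7 to the instance of Section 4, which has $m=6k$. In the YES case, (1) gives $\mathrm{dnf}(f)\le2^{6k}(2nt+1)\le3th$. In the NO case, (2) gives $\mathrm{dnf}(f)>2^{6k}nk/4=kh/4$. Since $n\le2^k$, direct enumeration constructs $\mathcal S$, $\mathcal T$ and $f$ in time $\mathrm{poly}(2^k,R)$. ∎

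## 6 Conclusion

A factor of $O(\log d)$ now separates the hardness of TT-MINDNF from the guarantee of the greedy algorithm. In our reduction this factor is the cost $t$ of writing down one label. The question of Khot and Saket, whether factor $\Omega(d)$ is hard, remains open.

## A Proof of Theorem 2

A LABELCOVER instance is a *projection game* if, for each edge $e$ and each label $b$, at most one label $a$ has $(a,b)\in\Pi_e$. The $s$-fold repetition $\mathcal L^{\otimes s}$ has $s$-tuples of vertices, edges and labels, and its constraints are checked coordinate by coordinate. It has value 1 whenever $\mathcal L$ does. We use two published results.

**Theorem 8 ([MR10])** *There is a constant $\kappa\ge1$ with the following property. Given a* 3SAT *formula of size $N$ and an integer $q\ge2$, one can compute in time $\mathrm{poly}(N,q)$ a projection game with $\log R\le q^\kappa$. Its value is 1 if the formula is satisfiable, and at most $1/q$ otherwise.*

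**Theorem 9 ([DS14, Corollary 1.3])** *If $\mathcal L$ is a projection game with $\mathrm{val}(\mathcal L)\le\rho$, then $\mathrm{val}(\mathcal L^{\otimes s})\le(4\rho)^{s/4}$.*

We may assume that $0<\varepsilon<1$ and that $N$ is sufficiently large. Apply Theorem 8 with $q=\lceil(\log N)^{\varepsilon/(2\kappa)}\rceil$, and repeat the game $s=\lceil32\kappa/\varepsilon\rceil$ times. Since $s$ is a constant, this takes polynomial time. The repeated game has $n\le\mathrm{poly}(N)$ edges and label length $t=O((\log N)^{\varepsilon/2})$. If the formula is unsatisfiable, Theorem 9 bounds its value by
$$(4/q)^{s/4}=O\bigl((\log N)^{-4}\bigr).$$

Now apply Theorem 4 with $k=\lceil\log(nN)\rceil=\Theta(\log N)$. The bound above is less than $\frac1{2(k+1)^2}$, and the reduction runs in time $\mathrm{poly}(N)$. Its gap is $k/(12t)=\Omega(d^{1-\varepsilon/2})$, which exceeds $d^{1-\varepsilon}$ for large $N$. A polynomial time approximation within $d^{1-\varepsilon}$ would therefore decide 3SAT in polynomial time. ∎
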